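# On the Global Stability of Online Learnable Classes with Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Kim and Tewari showed that a class with $K$ labels and Littlestone dimension $d$ is privately learnable. Their proof builds a globally stable learner, which returns one fixed accurate hypothesis with probability about $K^{-2^{d+2}}$. We ask how far the dependence on $K$ can be improved. First, for every $d\ge2$ we construct a class on which no learner with error below $1/2$ has stability better than $O(1/(K2^d))$. Earlier constructions cannot force more than polylogarithmic decay in $K$. Second, we show that the example is essentially optimal at $d=2$, where the worst-case stability lies between $1/(K+2)$ and $1/K$. In general we achieve stability $\Omega_d(K^{-(d-1)})$. Thus the decay is polynomial in $K$ for every fixed $d\ge 2$, although the exponent remains open for $d\ge3$.

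## 1 Introduction

*Global stability* is the link through which online learnability was first shown to imply *differentially private (DP) learnability*. A learner is globally stable if, for every realizable distribution, it outputs some particular accurate hypothesis with probability at least $\eta$. Bun, Livni and Moran [5] constructed such learners for binary classes of finite Littlestone dimension (Ldim), and then made them private. Alon et al. [2] had proved that finite Ldim is also necessary for privacy.

Jung, Kim and Tewari [10] carried this equivalence over to $K$ labels. Their Theorem 13 originally asserted $\eta\approx K^{-d}$ for classes of dimension $d$. The correction in their Section 7 gives
$$\eta=\frac{K-1}{(d+1)K^{2^{d+2}+1}}.$$
Their private learner uses at least $1/\eta$ batches of examples, so its sample complexity is polynomial in $K$. In contrast, the online mistake bound is $d$ for every $K$, and a different method learns privately from $\mathrm{poly}(d,\log K)$ examples [4].

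One might therefore expect a better stable learner to achieve $\eta\ge1/\mathrm{polylog}\,K$ for fixed $d$. We show that this is impossible, even for classes that can be learned online with two mistakes.

### 1.1 Related works

Chase, Moran and Yehudayoff [7] showed that the optimal stability is the reciprocal of the *list replicability number*, and bounded it by topological arguments. Chase et al. [6] used a local Borsuk–Ulam theorem to show that this number can be exponential in $d$ for binary classes. For binary classes, Blondal, P. Hatami, Lalov and Tretiak proved the upper bound $(d+2)^d$, as reported in [14, Section 1.4]. Applying it to a binary encoding of dimension $O(d\log K)$ gives a bound that is superpolynomial in $K$. Zhang [14] proved a sharp bound in terms of the numbers of hypotheses and instances. Zhang also showed that the largest list replicability number of a finite binary class with $d=2$ is $4$.

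It is known that some dependence on $K$ is necessary. Blondal et al. [3] showed that large-margin halfspaces in $\mathbb R^n$ have stability $O(1/n)$. Discretizing this partial class, and filling the undefined values of each hypothesis with a label of its own, gives stability $O(1/\log K)$ at constant Ldim. Moran, Shlimovich and Yan [12] used the same completion to obtain a class with $d=2$ and infinitely many labels that is not privately learnable. These completions have more labels than hypotheses. Section 5 shows that every such class has stability $\Omega_d(1/\log^3K)$.

### 1.2 Main results and techniques

Let $\eta^*(K,d)$ be the best stability that can be guaranteed, at every accuracy, for all classes with $K$ labels and Ldim at most $d$.

- In Section 3, we prove for $K,d\ge2$ that
$$1/\eta^*(K,d)\ \ge\ (K-1)(2^{d-1}-1)+1$$
(Theorem 4). Half of this bound holds at every error below $1/2$. The hypotheses are the cells of a colored cover of a sphere. The new idea is to use the *color* of a cell as its default label. This keeps Ldim small while the number of labels is only linear in the dimension of the sphere. For $d=2$, the same class is privately learnable with a sample size independent of $K$ (Proposition 6).

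- In Section 4, we obtain
$$K\ \le\ 1/\eta^*(K,2)\ \le\ K+2$$
(Theorem 7). We also prove $1/\eta^*(K,d)\le4(d+2)^2(dK)^{d-1}$ (Theorem 9). For fixed $d$ and large $K$, this improves even the uncorrected claim of [10].

- In Section 5, we show that a class of $M$ hypotheses has stability $\Omega(2^{-d}/\log^3M)$, whatever the number of labels (Theorem 11). Hence every example like ours needs far more hypotheses than labels.

## 2 Preliminaries

Throughout, $\mathcal X$ is countable, $K\ge 2$, and $\mathcal H\subseteq[K]^{\mathcal X}$ is nonempty. We write $\mathrm{loss}_{\mathcal D}(f)=\mathbb P_{(x,y)\sim\mathcal D}(f(x)\ne y)$. A distribution or sample is *realizable* if some member of $\mathcal H$ has zero loss on it. Learners may be randomized and may output any function in $[K]^{\mathcal X}$. Differential privacy and private PAC learning are as in [10, Definitions 2 and 3].

### 2.1 Global stability

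**Definition 1 (Global stability [5, 10]).** A learner $G$ with sample size $m$ is *$(\alpha,\eta)$-stable* for $\mathcal H$ if, for every realizable $\mathcal D$, there is an $f$ with
$$\mathrm{loss}_{\mathcal D}(f)\le\alpha\qquad\text{and}\qquad\mathbb P_{S\sim\mathcal D^m}\big(G(S)=f\big)\ge\eta .$$
Let $\eta^*(\mathcal H)$ be the supremum of those $\eta$ for which an $(\alpha,\eta)$-stable learner exists for every $\alpha>0$. Let $\eta^*(K,d)$ be the infimum of $\eta^*(\mathcal H)$ over all classes with $K$ labels and Ldim at most $d$.

The sample size is unrestricted, so our impossibility results hold for every $m$.

### 2.2 Online learning

A *mistake tree* is a complete binary tree. Each internal node carries an instance, and its two outgoing edges carry distinct labels. A class $V$ *shatters* the tree if every root-to-leaf path is consistent with a member of $V$. The largest depth of a shattered tree is $\mathrm{Ldim}(V)$, and $\mathrm{Ldim}(\emptyset)=-1$.

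Let $V[S]$ denote the members of $V$ consistent with a sample $S$, and let $V[x,y]$ denote those with value $y$ at $x$. Let $\mathrm{SOA}_V(x)$ be the smallest label maximizing $\mathrm{Ldim}(V[x,y])$. We use the following standard facts.

**Lemma 2.** Let $V$ be nonempty.

1. $\mathrm{Ldim}(V)\le\log_2|V|$.
2. If at every $x$ all labels but at most one satisfy $\mathrm{Ldim}(V[x,y])\le r$, then $\mathrm{Ldim}(V)\le r+1$.
3. If $\mathrm{Ldim}(V)<\infty$ and $y\ne\mathrm{SOA}_V(x)$, then $\mathrm{Ldim}(V[x,y])<\mathrm{Ldim}(V)$.
4. If $V[S]=V$, then $\mathrm{SOA}_V$ is consistent with $S$.

### 2.3 Covers

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^{n+1}$, and let $\mathbb S^n$ be its boundary. The first statement below is a form of Lebesgue's covering theorem. The second is a slightly weaker form of the local Borsuk–Ulam theorem in [6].

**Lemma 3.**

1. Suppose each member of a finite open cover of $\mathbb B$ meets $\mathbb S^n$ in a set of diameter at most $1/2$. Then some point lies in at least $n+2$ members.
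2. Suppose no member of a finite open cover of $\mathbb S^n$ contains an antipodal pair. Then some point lies in at least $(n+2)/2$ members.

Both lemmas are proved in Appendix A.

## 3 Many labels force low stability

**Theorem 4 (Limits of global stability).** Let $K,d\ge2$ and $L=(K-1)(2^{d-1}-1)+1$. There are a class $\mathcal H_{K,d}\subseteq[K]^{\mathcal X}$ on a finite domain, with Ldim at most $d$, and a number $\alpha_0>0$ with the following property. Every $(\alpha,\eta)$-stable learner for $\mathcal H_{K,d}$ satisfies

1. $\eta\le2/L$ if $\alpha<1/2$;
2. $\eta\le1/L$ if $\alpha<\alpha_0$.

### 3.1 The construction

Put $s=2^{d-1}-1$ and $n=L-2$, so that $n+1=(K-1)s$.

**Cells.** Take a finite open cover of $\mathbb S^n$ by sets of Euclidean diameter at most $1/10$, colored with $n+1$ colors so that sets of the same color are disjoint. We call these sets *cells*.

Such a cover is classical. Take the open vertex stars in the barycentric subdivision of a sufficiently fine triangulation. Color each star by the dimension of the simplex whose barycenter is its vertex. Vertices of the same color are nonadjacent, so their open stars are disjoint.

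Divide the colors into $K-1$ groups of size $s$. Let $g(U)\in[K-1]$ be the group containing the color of the cell $U$. Then
$$\text{every point lies in at most } s \text{ cells of each group.}\tag{1}$$

**Sites.** By compactness, there is an $r\in(0,1/10]$ such that every open ball of radius $r$ in $\mathbb S^n$ lies in a cell. Choose a finite set $Z=-Z\subseteq\mathbb S^n$ that meets every such ball. Its elements are called *sites*.

**The class.** The domain consists of the well-separated pairs of sites and one extra instance:
$$\mathcal X=\{(a,b)\in Z^2:\|a-b\|\ge1/4\}\cup\{\star\}.$$
For each cell $U$, define $h_U(\star)=1$ and
$$h_U(a,b)=\begin{cases}K&\text{if }a\in U,\\ 1&\text{if }b\in U,\\ g(U)&\text{otherwise.}\end{cases}$$
No cell contains both $a$ and $b$, so this is well defined. Let $\mathcal H_{K,d}$ be the set of all $h_U$.

### 3.2 The class is online learnable

A color does not identify a cell, but a color together with a point of the cell does. This is why colors suffice as default labels.

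**Lemma 5.** $\mathrm{Ldim}(\mathcal H_{K,d})\le d$.

*Proof.* By Lemma 2(1), a class of at most $s$ hypotheses has Ldim at most $d-2$. We apply Lemma 2(2) three times. The instance $\star$ can be ignored, since only one label occurs there.

First, fix a site $a$ and let $V_a=\{h_U:a\in U\}$. Consider an instance $(a',b')$. If one cell through $a$ contained $a'$ and another contained $b'$, then $\|a'-b'\|\le1/5$, which is impossible. So one of two cases holds.

- No cell through $a$ contains $b'$. Then a cell through $a$ that gives $(a',b')$ a label $y\ne K$ belongs to group $y$.
- No cell through $a$ contains $a'$. Then a cell through $a$ that gives $(a',b')$ a label $y\ne1$ belongs to group $y$.

In either case, (1) shows that all labels but one are used by at most $s$ members of $V_a$. Hence $\mathrm{Ldim}(V_a)\le d-1$.

Next, fix a group $y$ and let $W_y=\{h_U:g(U)=y\}$. At $(a',b')$, a label other than $y$ is either $K$, from a cell through $a'$, or $1$, from a cell through $b'$. By (1), each such label is used by at most $s$ members of $W_y$. Hence $\mathrm{Ldim}(W_y)\le d-1$.

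Finally, the hypotheses that label $(a,b)$ by $K$ form $V_a$, and those that label it by $y\in\{2,\dots,K-1\}$ lie in $W_y$. Thus every label other than $1$ leaves a class of dimension at most $d-1$. ∎

### 3.3 The class has low stability

We turn a stable learner into an open cover, following [6, 7].

*Proof of Theorem 4.* For $\xi\in\mathbb S^n$, define a probability distribution on the sites by
$$\nu_\xi(a)\ \propto\ \max\{0,\ r-\|\xi-a\|\}.$$
It is continuous in $\xi$, and $\nu_{-\xi}(-a)=\nu_\xi(a)$. Its support lies in a single cell $U$. The hypothesis $h_U$ is consistent with all examples of the forms
$$(\star,1),\qquad((a,b),K),\qquad((b,a),1),\qquad\text{where }\nu_\xi(a)>0.\tag{2}$$

Let $G$ be $(\alpha,\eta)$-stable with sample size $m$, and fix $0<\eta'<\eta$. Suppose $(\mathcal D_z)$ is a continuous family of realizable distributions and $\alpha'>\alpha$. For each of the finitely many $f\in[K]^{\mathcal X}$, set
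$$O_f=\Big\{z:\ \mathrm{loss}_{\mathcal D_z}(f)<\alpha',\ \ \mathbb P_{S\sim\mathcal D_z^m}\big(G(S)=f\big)>\eta'\Big\}.$$
Both quantities are polynomials in the masses of $\mathcal D_z$, so $O_f$ is open. By stability, these sets cover the parameter space. Distinct outputs are disjoint events, so
$$\text{every } z \text{ lies in fewer than } 1/\eta' \text{ of the sets } O_f.\tag{3}$$

*Part 1.* Let $P_a$ be uniform on the two examples $((a,-a),K)$ and $((-a,a),1)$. For $\xi\in\mathbb S^n$, put
$$\mathcal D_\xi=\sum_a\nu_\xi(a)P_a.$$
This distribution is realizable by (2). The distributions $P_a$ and $P_{-a}$ use the same two instances and give each of them different labels. Therefore every $f$ satisfies
$$\mathrm{loss}_{\mathcal D_\xi}(f)+\mathrm{loss}_{\mathcal D_{-\xi}}(f)\ge1.$$
With $\alpha'=1/2$, no $O_f$ contains an antipodal pair. Lemma 3(2) and (3) give $\eta'<2/L$. Now let $\eta'$ tend to $\eta$.

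*Part 2.* Let $Q_a$ be uniform on all examples $((a,b),K)$ and $((b,a),1)$ with $b\in Z$ and $\|a-b\|\ge1/4$. For $z=t\xi\in\mathbb B$, where $t\in[0,1]$ and $\xi\in\mathbb S^n$, put
$$\mathcal D_z=(1-t)\,\delta_{(\star,1)}+t\sum_a\nu_\xi(a)Q_a.$$
This family is realizable by (2). It is continuous on $\mathbb B$, including at the origin. Take $\alpha'=\alpha_0=1/(2|Z|^2)$.

Suppose $\xi,\xi'\in\mathbb S^n$ and $\|\xi-\xi'\|>1/2$. Choose sites $a,b$ with $\nu_\xi(a)\ge1/|Z|$ and $\nu_{\xi'}(b)\ge1/|Z|$. Then $\|a-b\|>1/2-2r>1/4$. The distribution $\mathcal D_\xi$ gives mass at least $\alpha_0$ to $((a,b),K)$, and $\mathcal D_{\xi'}$ gives mass at least $\alpha_0$ to $((a,b),1)$. So no $f$ has loss below $\alpha_0$ on both.

Thus each $O_f\cap\mathbb S^n$ has diameter at most $1/2$. Lemma 3(1) and (3) give $\eta'<1/L$, and hence $\eta\le1/L$. Lemma 5 supplies the bound on Ldim. ∎

Consequently, the conversion to privacy in [10] needs $\Omega(K2^d)$ batches on this class, whichever stable learner is supplied to it. Privacy itself does not require this cost.

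**Proposition 6.** For $\alpha,\beta,\epsilon,\delta\in(0,1/2)$, the class $\mathcal H_{K,2}$ has an $(\epsilon,\delta)$-DP learner with error $\alpha$, failure probability $\beta$, and sample complexity
$$O\!\left(\frac{\log(1/(\alpha\beta\delta))}{\alpha\epsilon}\right).$$
The implied constant does not depend on $K$.

The proof is in Appendix B.

## 4 Online learnability implies polynomial stability

We first show that Theorem 4 is nearly exact in dimension two. We then treat arbitrary dimension.

### 4.1 Dimension two

**Theorem 7 (Stability in dimension two).** For every $K\ge2$,
$$\frac1{K+2}\ \le\ \eta^*(K,2)\ \le\ \frac1K.$$

The proof uses a rule that changes its output only a few times as examples are added. Zhang's conservative labels [14] play a similar role for finite binary classes.

**Lemma 8.** Let $\Phi$ map each realizable sample to a consistent hypothesis, independently of the order of the examples. Suppose $\Phi$ changes at most $R-1$ times along every increasing sequence of realizable samples. Then $\eta^*(\mathcal H)\ge1/R$.

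*Proof.* Fix $\alpha>0$ and $0<\theta<1/(4R+4)$, and put $T=\lceil R/\theta^2\rceil$. Let $S_i$ be the first $2^i\lceil1/\alpha\rceil$ examples of an i.i.d. sequence. The learner draws $i$ uniformly from $[T]$ and outputs $\Phi(S_i)$.

Call $i$ *good* if $\mathbb P(\Phi(S_i)\ne\Phi(S_{i+1}))\le\theta$. These probabilities sum to less than $R$, so at least $(1-\theta)T$ indices in $[T]$ are good.

Let $i$ be good. The two halves of $S_{i+1}$ are independent copies of $S_i$. By symmetry, each half has output $\Phi(S_{i+1})$ except with probability at most $\theta$. Their outputs therefore coincide with probability at least $1-2\theta$. It follows that some $f_i$ satisfies $\mathbb P(\Phi(S_i)=f_i)\ge1-2\theta$. By consistency, $(1-\mathrm{loss}_{\mathcal D}(f_i))^{|S_i|}\ge1/2$, so $f_i$ has loss at most $\alpha$.

Suppose $R+1$ good indices had distinct $f_i$. With probability at least $1-2\theta(R+1)>0$, all these outputs would occur along one sequence, forcing $R$ changes. Hence there are at most $R$ distinct $f_i$. One of them is output with probability at least $(1-\theta)(1-2\theta)/R$. Let $\theta$ tend to zero. ∎

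*Proof of Theorem 7.* The upper bound is Theorem 4(2), since $L=K$ when $d=2$.

For the lower bound, let $\mathrm{Ldim}(\mathcal H)\le2$. Given a realizable sample $S$, put $V=\mathcal H[S]$ and define $\Phi(S)$ as follows.

1. If $\mathrm{Ldim}(V)=2$, output $\mathrm{SOA}_{\mathcal H}$. It is consistent with $S$ by Lemma 2(3).
2. Suppose $\mathrm{Ldim}(V)\le1$ and $|V|>K$. At each $x$, some label is shared by two members of $V$. This label is unique, since two such labels would give a shattered tree of depth two. Output the function that selects it at every $x$. This function is consistent with $S$.
3. Otherwise, output the first member of $V$ in a fixed linear order on $\mathcal H$.

As $S$ grows, the cases occur in this order. The output is constant in case 1. It is also constant in case 2, because a label shared by two members of a subset of $V$ is shared by two members of $V$. In case 3 we have $|V|\le K$, so the output changes at most $K-1$ times. There are at most $K+1$ changes in total, and Lemma 8 applies with $R=K+2$. ∎

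Dimension two is the first in which the number of labels matters, as is also the case for privacy [12]. If $d=1$, output $\mathrm{SOA}_{\mathcal H}$ until an example contradicts it, at which point the target is determined. Lemma 8 then gives $\eta^*(K,1)\ge1/2$.

### 4.2 Arbitrary dimension

**Theorem 9 (A more stable multi-class learner).** Let $\mathrm{Ldim}(\mathcal H)\le d$, where $d\ge2$. For every $\alpha\in(0,1)$, there is an $(\alpha,\eta)$-stable learner with
$$\eta=\frac1{4(d+2)^2(dK)^{d-1}}\qquad\text{and}\qquad m\le\frac{\big(Cd^2\log(dK)\big)^{d+2}}{\alpha},$$
where $C$ is an absolute constant.

As in Ghazi et al. [9], we first produce a short list that often contains a fixed hypothesis. The hierarchy used to build the list is a multi-class variant of the rank of Moran and Yan [13].

Set $\mathcal F_0=\mathcal H$. For $0\le j<d$, let $\mathcal F_{j+1}$ consist of all $f\in[K]^{\mathcal X}$ with the following property: on every set of at most $d-j$ instances, at least two members of $\mathcal F_j$ agree with $f$. Finally, set $\mathcal F_{d+1}=\{\mathrm{SOA}_{\mathcal H}\}$.

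Define the *level* and the *list* of a realizable sample by
$$\lambda(S)=\max\{j:\mathcal F_j[S]\ne\emptyset\},\qquad\Lambda(S)=\mathcal F_{\lambda(S)}[S].$$
Adding examples cannot increase the level. If the level stays the same, the list can only shrink.

**Lemma 10.** Every realizable $S$ satisfies $1\le|\Lambda(S)|\le(dK)^{d-1}$.

*Proof.* We first show by induction that $\mathrm{Ldim}(\mathcal F_j)\le d-j$ for $j\le d$. Suppose $\mathcal F_{j+1}$ shatters a tree of depth $d-j$. Each path is then consistent with two members of $\mathcal F_j$. At its leaf, attach an instance on which these two differ. The result is a tree of depth $d-j+1$ shattered by $\mathcal F_j$, a contradiction.

In particular $|\mathcal F_d|\le1$, so the lemma holds when $\lambda(S)\ge d$.

Now let $j=\lambda(S)<d$. We claim that every nonempty $W\subseteq\Lambda(S)$ of dimension $\ell$ has at most $(dK)^\ell$ members. This is clear for $\ell=0$, so let $\ell\ge1$.

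The function $f=\mathrm{SOA}_W$ is consistent with $S$, and hence $f\notin\mathcal F_{j+1}$. So there is a set $A$ of at most $d$ instances on which at most one member of $W$ agrees with $f$. Every other member lies in some $W[x,y]$ with $x\in A$ and $y\ne f(x)$. These classes have dimension below $\ell$. By induction,
$$|W|\le1+d(K-1)(dK)^{\ell-1}\le(dK)^\ell.$$

It remains to check that $\mathrm{Ldim}(\Lambda(S))\le d-1$. For $j\ge1$, this was shown above. For $j=0$, the function $\mathrm{SOA}_{\mathcal H}$ errs on an example of $S$, and Lemma 2(3) applies. ∎

*Proof of Theorem 9.* Put $Q=(dK)^{d-1}$ and $p=1/(d+2)$. Choose an integer $B=O(d^2\log(dK))$ with
$$pB>4\qquad\text{and}\qquad B^2Qe^{-pB/12}\le1.$$
Let $n_0=\lceil\ln(4/p)/\alpha\rceil$, and let $S_i$ be the first $n_0B^i$ examples of an i.i.d. sequence. The learner draws $i$ uniformly from $\{0,\dots,d+1\}$ and outputs a uniform member of $\Lambda(S_i)$. It needs $n_0B^{d+1}$ examples, which is within the stated bound.

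The $d+3$ levels $\lambda(S_0),\dots,\lambda(S_{d+2})$ are nonincreasing and take at most $d+2$ values. So two consecutive levels are always equal. We may therefore fix $i\le d+1$ such that
$$\mathbb P\big(\lambda(S_i)=\lambda(S_{i+1})\big)\ge p.$$

Split $S_{i+1}$ into independent blocks $T_1,\dots,T_B$, each distributed as $S_i$. Let
$$N=\max_f\big|\{b:f\in\Lambda(T_b)\}\big|.$$
A member of $\Lambda(S_{i+1})$ belongs to $\Lambda(T_b)$ whenever $\lambda(T_b)=\lambda(S_{i+1})$. By symmetry among the blocks, $\mathbb EN\ge pB$.

Suppose that $\mathbb P(f\in\Lambda(S_i))<p/4$ for every $f$. Condition on one block and fix a member of its list. By the Chernoff bound, this member lies in at least $pB/2$ of the other lists with probability at most $e^{-pB/12}$. A union bound over the blocks and their lists gives
$$\mathbb EN\le1+\frac{pB}2+B\cdot BQe^{-pB/12}\le2+\frac{pB}{2}<pB,$$
a contradiction.

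Hence some $f$ lies in $\Lambda(S_i)$ with probability at least $p/4$. The learner outputs it with probability at least $p\cdot(p/4)/Q=\eta$. Members of $\Lambda(S_i)$ are consistent with $S_i$, so $(1-\mathrm{loss}_{\mathcal D}(f))^{n_0}\ge p/4$. This gives $\mathrm{loss}_{\mathcal D}(f)\le\alpha$. ∎

## 5 Low stability requires many hypotheses

In this section, we show that giving each hypothesis its own label cannot prove Theorem 4. We combine two known results.

- **Disambiguation [1].** Consider a family of partial binary functions on $M\ge2$ points with VC dimension at most $v$, where $v\ge1$. There is a set of $M^{O(v\log M)}$ total binary functions that contains an extension of each of them.
- **Logarithmic-product bound [14, Theorem 1.1].** Consider a total binary class of at most $M$ functions on $N$ points. For every positive error and failure probability, there is a learner with the following property. For each realizable distribution, its output lies, except with that failure probability, in a list of at most $805\ln(2M)\ln(2N)$ hypotheses, all within that error.

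**Theorem 11.** If $|\mathcal H|=M\ge2$ and $\mathrm{Ldim}(\mathcal H)\le d$, then $1/\eta^*(\mathcal H)=O(2^d\log^3M)$, independently of $K$.

*Proof.* For each $x$ and each pair of labels $y<y'$, define a partial binary function $c_{x,y,y'}$ on $\mathcal H$. Its value at $h$ is $+1$ if $h(x)=y$, is $-1$ if $h(x)=y'$, and is undefined otherwise.

These functions have VC dimension below $2^{d+1}$. Indeed, if they shattered $2^{d+1}$ hypotheses, repeatedly splitting that set in half would give a mistake tree of depth $d+1$ shattered by $\mathcal H$. So they have total extensions $\bar c_{x,y,y'}$ in a set $\mathcal C$ with $\log|\mathcal C|=O(2^d\log^2M)$.

Regard each $h\in\mathcal H$ as the binary function $c\mapsto c(h)$ on $\mathcal C$. Take the learner of [14] for this class, with error $\alpha/K$ and failure probability $1/2$. Its lists have size at most $R=O(2^d\log^3M)$.

Convert each example $(x,y)$ into a binary example by drawing $y'\ne y$ uniformly. Use $(\bar c_{x,y,y'},+1)$ if $y<y'$, and $(\bar c_{x,y',y},-1)$ otherwise. The resulting distribution is realizable. Run the binary learner on the converted sample.

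Its output determines, at each $x$, a winner for each pair of labels. Predict the label that wins all its comparisons, or label $1$ if there is none. An error on $(x,y)$ means that $y$ loses a comparison. So the multi-class loss is at most $K-1$ times the binary loss. Hence some hypothesis of loss at most $\alpha$ is output with probability at least $1/(2R)$. ∎

In particular, for fixed $d$, a class with stability $O(1/K)$ must have $\exp(\Omega(K^{1/3}))$ hypotheses.

## 6 Discussion

The polynomial dependence on $K$ in the stability theorem of [10] cannot be removed for any $d\ge2$. In dimension two, the reciprocal of the optimal stability equals $K$ up to an additive two. This holds even though the hard class has a mistake bound and a private sample complexity that are both independent of $K$.

Three questions remain. First, for fixed $d\ge3$ we have only placed the exponent of $K$ between $1$ and $d-1$, and we do not know whether it grows with $d$. Second, the exact value of $1/\eta^*(K,2)$ is undetermined for general $K$. For $K=2$, the upper value $K+2$ is attained [14]. Finally, we do not know whether the factor of two between the two parts of Theorem 4 is necessary at constant error.

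## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[2] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[3] A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Borsuk–Ulam and replicable learning of large-margin halfspaces. arXiv:2503.15294, 2025.

[4] M. Bun, M. Gaboardi, and S. Sivakumar. Multiclass versus binary differentially private PAC learning. *NeurIPS*, 2021.

[5] M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.

[6] Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. *STOC*, 2024.

[7] Z. Chase, S. Moran, and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.

[8] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

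[9] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.

[10] Y. H. Jung, B. Kim, and A. Tewari. On the equivalence between online and private learnability beyond binary classification. *NeurIPS*, 2020. Corrected version, arXiv:2006.01980.

[11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

[12] S. Moran, A. Shlimovich, and C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

[13] S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

[14] G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.

## A Section 2 details

*Proof of Lemma 2.* Different leaves of a shattered tree need different hypotheses, which gives part 1. For parts 2 and 3, note that $\mathrm{Ldim}(V)\ge\ell+1$ exactly when some instance has two labels that each leave dimension at least $\ell$. For part 4, at an instance of $S$ only the given label leaves a nonempty class. ∎

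*Proof of Lemma 3.* In both parts, let $(\varphi_i)$ be a partition of unity subordinate to the cover $(O_i)$. We choose points $q_i$ and consider the continuous map $F(z)=\sum_i\varphi_i(z)q_i$.

For part 1, choose $q_i\in O_i\cap\mathbb S^n$ if this set is nonempty, and $q_i=0$ otherwise. Then $\|F(\xi)-\xi\|\le1/2$ on $\mathbb S^n$. If $\|w\|<1/2$, it follows that $\langle F(\xi)-w,\xi\rangle>0$ on $\mathbb S^n$.

This forces $F$ to take the value $w$. Otherwise $z\mapsto(w-F(z))/\|w-F(z)\|$ would be a continuous self-map of $\mathbb B$ without a fixed point, contradicting Brouwer's theorem. So $F(\mathbb B)$ has positive volume. If every point lay in at most $n+1$ members, then $F(\mathbb B)$ would lie in finitely many affine subspaces of dimension at most $n$, and would have volume zero.

For part 2, the case $n=0$ is trivial. Otherwise choose $q_i\in\mathbb R^n$ so that any $n+1$ or fewer of them are affinely independent. By the Borsuk–Ulam theorem, $F(\xi)=F(-\xi)$ for some $\xi$. No member contains both $\xi$ and $-\xi$. So this equality is a nontrivial affine dependence among the $q_i$ whose members contain one of the two points. There must be at least $n+2$ such members, and one of the two points lies in at least half of them. ∎

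## B Section 3 details

We use three standard private mechanisms.

- **Stable histogram** (see [10, Lemma 14]). Given $O(\log(1/(\beta\delta))/\epsilon)$ independent copies of a random element, an $(\epsilon,\delta)$-DP algorithm publishes a list of constant size. With probability at least $1-\beta/10$, the list contains any value that has probability at least $0.9$.
- **Gaussian mechanism** [8]. Adding $N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ is $(\epsilon,\delta)$-DP for $\sigma=2\Delta\sqrt{\ln(1.25/\delta)}/\epsilon$.
- **Private selection** [11]. Suppose a list of constant size contains a hypothesis of loss at most $\alpha/4$. From $O(\log(1/\beta)/(\alpha\epsilon))$ examples, an $\epsilon$-DP algorithm selects one of loss at most $\alpha$ with probability at least $1-\beta/10$.

*Proof of Proposition 6.* Here $s=1$, so cells of the same group are disjoint. Put $\gamma=\alpha/8$.

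We use two kinds of auxiliary hypotheses, both of which label $\star$ by $1$. For $y\in[K-1]$, let $e_y$ label every pair by $y$. For $w\in\mathbb R^{n+1}$, let $\ell_w$ label $(a,b)$ by $K$ if $\langle w,a-b\rangle>0$, and by $1$ otherwise.

Consider three rules on a batch of $\lceil3/\gamma\rceil$ examples. Each returns $e_1$ when its instruction cannot be carried out.

- **R1.** Take the first example of the form $((a,b),K)$. Return $h_U$ for the cell $U$ of group $1$ that contains $a$.
- **R2.** Take the first label $y\notin\{1,K\}$. Return $e_y$.
- **R3.** Return the unique member of $\mathcal H_{K,2}$ consistent with the batch.

The learner uses fresh examples for every mechanism in the following steps.

1. It runs a stable histogram for each rule, on independent batches.
2. It sets $t=\lceil C\log(1/(\alpha\beta\delta))/\epsilon\rceil$, for a large absolute constant $C$, and draws $\lceil2t/\gamma\rceil$ examples. From the first $t$ pairs $(a,b)$ labeled $K$ or $1$, it records $a$ or $b$ respectively, padding with zero vectors if necessary. It releases their mean through the Gaussian mechanism, obtaining $w$.
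3. It selects privately among $e_1$, $\ell_w$, and the published hypotheses.

Replacing one example changes at most one batch in step 1. In step 2 it replaces at most one vector in the recorded multiset, so the sensitivity is $2/t$. Each example is used by one mechanism, and hence the learner is $(\epsilon,\delta)$-DP. Its sample size is as claimed.

It remains to find a candidate of loss at most $2\gamma=\alpha/4$. Let the target be $h_U$, and put $y=g(U)$. Let $q$ be the probability of a pair labeled $y$, and let $p$ be the probability of a pair with any other label. Note that $e_y$ has loss $p$. Also, an event of probability above $\gamma$ occurs in a batch with probability above $0.95$.

*Case $y=1$.* If $p\le\gamma$, then $e_1$ suffices. Otherwise R1 returns $h_U$ with probability at least $0.95$.

*Case $y\ne1$ and $q>\gamma$.* Rule R2 returns $e_y$ with probability at least $0.95$, which suffices if $p\le\gamma$. If $p>\gamma$, then with probability at least $0.9$ a batch contains both the label $y$ and a pair labeled $1$ or $K$. These reveal the group of $U$ and a site in $U$, so R3 returns $h_U$.

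*Case $y\ne1$ and $q\le\gamma$.* If $p\le\gamma$, then $e_1$ has loss at most $2\gamma$. Otherwise, by the Chernoff bound, step 2 records $t$ sites except with probability $e^{-t/4}\le\beta/10$. All of them lie in $U$. For $u,a\in U$ and any site $b$ with $\|a-b\|\ge1/4$,
$$\langle u,a-b\rangle=\frac{\|u-b\|^2-\|u-a\|^2}2\ge\frac{0.15^2-0.1^2}2=\frac1{160}.$$
The same inequality holds for the mean of the recorded sites in place of $u$. The noise contributes to $\langle w,a-b\rangle$ a centered Gaussian of variance at most $4\sigma^2$.

Thus $\ell_w$ mislabels any fixed pair that has a coordinate in $U$ with probability at most $\exp(-\Omega(\sigma^{-2}))$. This is at most $\gamma\beta/10$ when $C$ is large. By Markov's inequality, $\ell_w$ has loss at most $q+\gamma\le2\gamma$, except with probability $\beta/10$.

In every case the failure probabilities, including that of the final selection, sum to less than $\beta$. ∎
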